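# The Strength of Call Graphs in Basic Refutation Schemata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refutation schema consists of finitely many resolution derivations and a call graph that organizes their recursion. Cerna, Leitsch and Lolić asked whether their calculus is complete with respect to a given call graph. We answer this for the basic fragment, in which numeric terms are built from zero, successor and predecessor and inferences can be checked mechanically. Throughout, we admit conservative axioms for new symbols: two unit clauses and, for non-propositional schemata, the axioms of a congruence.

A class of schemata with a fixed signature, fixed global variables and boundedly many numeric arguments can be refuted over one terminating call graph if and only if it is contained in a recursively enumerable class of unsatisfiable schemata. Call graphs nested from counting loops and a counter program $G$ refute exactly the schemata whose unsatisfiability follows in $I\Sigma_1$ from the termination of $G$. In particular, loops alone have the strength of primitive recursive arithmetic. For propositional schemata, loops whose other parameters are passive have exactly the strength of the theory $V^1$ of polynomial-time reasoning.

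## 1 Introduction

A proof by induction can be unfolded into a recursively defined sequence of ordinary proofs, a proof schema. The cut-elimination method CERES [3] extends to such sequences [10,17]. It extracts an unsatisfiable formula schema from the cuts, and a recursively defined refutation of this schema yields Herbrand instances for the whole sequence [14,17]. The reach of the method therefore depends on which formula schemata have such refutations.

Cerna, Leitsch and Lolić [5] introduced a resolution calculus for this purpose. It has several parameters, and it has *global variables*, which let the number of first-order variables grow with the parameters. A refutation separates into local derivations and a *call graph*. Their paper closes by asking whether the calculus is complete with respect to a given call graph.

In the full language of [5], the correctness of a single inference is a universal statement about arbitrary primitive recursive functions and cannot be checked. We study the *basic* fragment, whose arithmetic consists of $0$, successor, predecessor and comparisons. This covers the arithmetic of the refutations displayed in [5] and of the point transition systems of [16]. All our results concern this fragment with the auxiliary axioms of Definition 4, which do not affect satisfiability.

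Schematic calculi have been compared with arithmetic before. Sequent-calculus proof schemata have been related to Peano arithmetic [6]. They simulate primitive recursive arithmetic when its function symbols are in the language [15], and they simulate a class of cyclic proofs [16]. For the clausal approach used in [17], Hetzl and Vierling [12] obtained an upper bound in terms of existential induction. We know of no exact description of what the calculus of [5] refutes, or of how this depends on the call graph.

We give three such descriptions.

1. Call graphs nested from counting loops and given counter programs refute exactly the schemata whose unsatisfiability follows in $I\Sigma_1$ from the termination of these programs (Theorem 1). Hence every unsatisfiable schema of the fragment has a refutation schema, and lexicographic call graphs correspond to primitive recursive arithmetic.
2. Fix the signature, the global variables and a bound on the number of numeric arguments. A class of schemata can then be refuted over a *single* terminating call graph exactly if it lies in a recursively enumerable class of unsatisfiable schemata (Theorem 2). So no call graph is complete, but every sound effective proof method is matched by one.
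3. For propositional schemata, loops with passive parameters correspond exactly to $V^1$, the uniform counterpart of extended Frege proofs (Theorem 3).

The proofs use several known ideas. Substitution can replace extension in propositional logic [13], even when only truth values are substituted [4]. Proof systems can be simulated through their reflection principles [7,13]. Our model construction is a relative of the model-theoretic proofs of witnessing theorems in [2,21]. Here these ideas are applied to a calculus without quantifiers, addition or multiplication, while keeping track of the call graph.

## 2 A Motivational Example

Consider the pigeonhole schema
$$F(n)=\bigwedge_{i\le n}\bigvee_{j<n}P(i,j)\ \wedge\ \bigwedge_{j<n}\ \bigwedge_{i<i'\le n}\neg\big(P(i,j)\wedge P(i',j)\big).$$
Take a new predicate $B$ with the axioms $B(\mathbf 1)$ and $\neg B(\mathbf 0)$. Let $F'(X,n)$ arise by replacing $P(i,j)$ with $B(X(i,j))$. The $X(i,j)$ are variables, so the sequent $F'(X,n)\vdash$ says that *no relation at all* places $n+1$ pigeons in $n$ holes.

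This sequent can be derived by recursion on $n$, following Cook and Reckhow [9]. Assume $F'(X,n+1)$. If no pigeon $i\le n$ sits in hole $n$, then $F'(X,n)$ holds. If such a pigeon $i$ exists, then pigeon $n+1$ sits in a hole $j<n$, and the instance of $F'(X,n)$ under $X(i,j)\leftarrow\mathbf 1$ holds. Loops in the call graph run through the possible $i$ and $j$. Finally, $P$ is copied into $X$ entry by entry.

A global variable thus acts as a table, and a substitution changes one entry. Recursion in the call graph becomes induction on a statement about all tables. We will see that this suffices to recover arithmetic.

## 3 Schematic Language

**Definition 1 (numeric terms).** *Numeric terms* are built from $0$ and parameters by $s$ and $p$, where $p(0)=0$. A *condition* is a Boolean combination of inequalities $t<t'$ between numeric terms.

Validity of conditions is decidable, and valid conditions follow from the axioms of discrete order.

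We fix a finite signature. Its symbols may take numeric arguments, called *indices*, as well as individuals. A *global variable* $X$ of arity $q\ge0$ stands for the family of first-order variables $X(\vec e)$ with $\vec e\in\mathbb N^q$.

**Definition 2 (schemata).** Term schemata and formula schemata are given by
$$r::=X(\vec t)\mid f(\vec t;\vec r)\mid\hat f(\vec X,\vec t),$$
$$A::=\top\mid\bot\mid[t<t']\mid P(\vec t;\vec r)\mid\hat P(\vec X,\vec t)\mid\neg A\mid A\wedge A\mid A\vee A .$$
Each defined symbol $\hat h$ has equations
$$\hat h(\vec X,\vec x,0)=E_B,\qquad \hat h(\vec X,\vec x,s(y))=E_S .$$
A right side contains only parameters and global variables of its left side. Its defined symbols are earlier ones, except that $E_S$ may contain $\hat h(\vec X,\vec x,y)$. All such definitions are available.

Given values $\vec a$ for its parameters, a schema $E$ unfolds to a first-order expression $E(\vec a){\downarrow}$. A *test* $[t<t']$ becomes $\top$ or $\bot$. We write $[C]$ for the combination of tests that expresses a condition $C$. A signature and its schemata are *propositional* if the signature consists of predicates with indices only.

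A schema $F$ is *unsatisfiable* if the universal closure of every $F(\vec a){\downarrow}$ is. Let $\mathrm{Unsat}(F)$ be the $\Pi_2$-sentence stating that, for all $\vec a$, some finite set of ground instances of $F(\vec a){\downarrow}$ is propositionally unsatisfiable. Ground terms may contain two new constants $\mathbf 0,\mathbf 1$.

*Example 1.* For a Turing machine $\mathcal M$, read $P(i,j,e)$ as "at time $i$, cell $j$ contains symbol $e$". Let $F_{\mathcal M}(n)$ say that these atoms describe a computation on the empty input that halts within $n$ steps. Two nested iterations suffice. Provably in $I\Delta_0+\exp$, $\mathrm{Unsat}(F_{\mathcal M})$ holds iff $\mathcal M$ never halts. For undecidability results of this kind see [1].

We also need to write down the result of a substitution inside a defined symbol.

**Definition 3 (global terms).** A *global term* is a global variable or an *update* $T[\vec t\leftarrow r]$ of a global term $T$. The update has the value $r$ at $\vec t$ and agrees with $T$ elsewhere. In derivations, global terms may stand in place of global variables. Input schemata and defining equations contain no updates.

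In the language of [5], an update can be expressed by new defined symbols that distinguish cases on the index.

## 4 The Calculus and Its Call Graphs

### 4.1 Refutation Schemata

**Definition 4 (contexts).** A *context* $H$ consists of a finite set of *frozen* parameters and global variables, and a finite set of sequents, its *axioms*. An expression is *closed* if all its parameters and global variables are frozen.

The context $H_F$ freezes the parameters of $F$. Its axioms are $\vdash F$ and the following *auxiliary axioms*, where $B$ and $\approx$ are new predicates:

- $\vdash B(\mathbf 1)$ and $B(\mathbf 0)\vdash$;
- if the signature is not propositional, the sequents stating that $\approx$ is an equivalence relation and a congruence for the symbols of the signature.

The auxiliary axioms hold in any Herbrand structure if $\approx$ is read as identity and $B$ as $\{\mathbf 1\}$.

**Definition 5 (local derivations).** A *local derivation under a condition $C$* is a finite sequence of sequents. Each is a designated premise, or an axiom with numeric terms in place of its unfrozen parameters, or follows from earlier sequents by one of these rules.

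- **(P)** Propositional consequence, treating atoms, tests and defined atoms as propositional variables.
- **(S)** Substitution of a global term for an unfrozen global variable.
- **(C)** Conversion of a subexpression, in either direction:
  - by an instance of a defining equation;
  - of $t$ to $t'$, if $C$ implies $t=t'$;
  - of a test to its truth value, if $C$ decides it;
  - of $T[\vec t\leftarrow r](\vec u)$ to $r$ if $C$ implies $\vec u=\vec t$, and to $T(\vec u)$ if $C$ implies $\vec u\ne\vec t$.

*Remark.* In [5], rule (P) is obtained from the elimination rules, tautological axioms and cut. Rule (S) comprises s-substitutions and the renaming of global variables. Rule (C) comprises the definition rules and checkable cases of identifying expressions with equal values. A resolution step is a combination of the three. We adopt two conventions: substitutions reach the variables inside defined symbols, and the premises of a cut may share variables.

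**Definition 6 (refutation schemata).** An *$H$-schema* has finitely many proof symbols $\delta$. Each has parameters $\vec x_\delta$, an end-sequent $S_\delta$, and finitely many *cases*, which are conditions that partition the values of $\vec x_\delta$. A case $C$ has:

- a finite list of *calls* $\delta'(\vec t)$;
- a local derivation of $S_\delta$ under $C$ whose premises are the sequents $S_{\delta'}\{\vec x_{\delta'}\leftarrow\vec t\}$.

All these data use only the parameters $\vec x_\delta$. Every symbol has the frozen parameters, and every call *keeps* them, that is, passes them on unchanged. A *refutation schema of $F$* is an $H_F$-schema in which some symbol has the empty end-sequent.

### 4.2 Call Graphs

Forgetting sequents and derivations leaves the *call graph*. A *junction* is a symbol with values for its parameters. Its case determines the junctions that it calls, and iteration gives its *call tree*. The graph *terminates* if all call trees are finite.

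As in [5], a schema *runs over* a graph $\mathcal C$ with the same symbols if every call that it makes at a junction is also made by $\mathcal C$. Its cases may be finer than those of $\mathcal C$.

**Proposition 1.** *It is decidable whether a given object is a refutation schema of $F$, and whether it runs over a given graph. $I\Sigma_1$ proves that $\mathrm{Unsat}(F)$ holds if $F$ has a refutation schema with a terminating call graph.*

*Proof.* All side conditions are syntactic or assert the validity of a condition.

For the second claim, fix values $\vec a$ for the frozen parameters and unfold all local derivations in the call tree of the empty sequent. Conversions become repetitions, and (S) becomes first-order substitution. By recursion on the resulting derivation, we compute for each line finitely many instances of axioms that imply it propositionally. Take the instances for the empty sequent and replace their variables by $\mathbf 0$. Reading $\approx$ as identity and $B$ as $\{\mathbf 1\}$ removes the auxiliary axioms. All these operations are primitive recursive and are verified in $I\Sigma_1$. ∎

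**Definition 7 (counter programs).** A *counter program* $G$ is a finite list of rules "$\vec x\to\vec t_i(\vec x)$ if $C_i(\vec x)$" with pairwise incompatible conditions. It stops where no rule applies. $\mathrm{Term}(G)$ states that it stops from every starting tuple. The *counting loop* $L$ is the program "$(a,b)\to(s(a),b)$ if $a<b$".

A counter program is just a call graph with one symbol and no branching.

**Definition 8 (nesting).** Let $\mathcal G$ be a set of counter programs. The call graphs *built from $\mathcal G$* are defined inductively.

1. A graph without calls is built from $\mathcal G$.
2. Suppose the symbols split into two parts with no call from the second to the first. If both parts are built from $\mathcal G$, so is the graph.
3. Suppose all symbols have the parameters $\vec x$, and fix $G\in\mathcal G\cup\{L\}$. Suppose the calls split into calls that keep $\vec x$ and *steps*, which change $\vec x$ by a rule of $G$ whose condition is implied by their case. If the graph without the steps is built from $\mathcal G$, so is the graph.

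A *loop graph* is a graph built from $\emptyset$. It is *plain* if, in every use of clause 3, each parameter other than $a$ of a symbol entered by a step is kept by all calls of that graph.

Plain loops are recursions on one parameter in which the others are passive. All these classes are preserved by splitting cases and by adding parameters that every call keeps. We put $\mathrm{Term}(\mathcal G)=\{\mathrm{Term}(G):G\in\mathcal G\}$.

A *ranking of length $k$* maps junctions to $\mathbb N^k$ and decreases lexicographically along calls. A graph is *lexicographic of length $k$* if it has such a ranking whose components are, for each symbol, truncated differences of numeric terms.

**Proposition 2.**

- (a) *For each $k$, $I\Sigma_1$ proves that every call graph with a total recursive ranking of length $k$ terminates.*
- (b) *A graph built from $\mathcal G$ terminates provably in $I\Sigma_1+\mathrm{Term}(\mathcal G)$. Loop graphs are lexicographic.*
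- (c) *For a plain graph there is a constant $c$ such that no parameter on a call path exceeds the largest initial parameter by more than $c$.*

*Proof.* (a) Every countable model of $I\Sigma_1$ expands to a model of $\mathrm{WKL}_0$ [20, Ch. IX]. There an infinite call tree has an infinite path. By $\Sigma_1$-induction, the first component of the rank attains a least value on the path, and it is constant afterwards. Repeating this $k$ times gives a contradiction.

(b) Define a ranking along Definition 8, padding with zeros. In clause 2, prefix $1$ on the first part and $0$ on the second. In clause 3, prefix the number of moves that $G$ makes from $\vec x$. For $L$ this is the truncated difference of $b$ and $a$. Now use (a).

(c) Use induction on Definition 8. In clause 2 a path changes parts at most once. In clause 3, immediately after a step we have $a\le b$, and $b$ and the remaining parameters have their initial values. Between steps the induction hypothesis applies. ∎

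**Proposition 3.** *Every $\Pi_2$-sentence is equivalent in $I\Sigma_1$ to some $\mathrm{Term}(G)$.*

*Proof.* The sentence is equivalent to the statement that a certain register machine [18] halts on every input. The parameters of $G$ are a machine configuration, an input $x$, a budget $y$ and a clock $z$.

If the machine has no move, $G$ stops. Otherwise, if $z>0$, it makes one machine move and decreases $z$. If $z=0$, it increases $y$, sets $z$ to $y$, and resets the machine to its initial configuration on $x$. From any tuple, $G$ stops or reaches a reset. After a reset it stops iff the machine halts on $x$. ∎

## 5 A Model for Irrefutable Contexts

In this section we fix a class of call graphs. It is either the class of graphs built from $\mathcal G$ (the *general case*) or the class of plain graphs (the *plain case*, with $\mathcal G=\emptyset$).

We say that $H$ *derives* $S$ if $S$ is an end-sequent of an $H$-schema whose graph lies in the class. We call $H$ *refutable* if it derives the empty sequent.

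**Lemma 1.**

- (a) *Suppose $H$ derives $S_1,\dots,S_m$. If, in each case of some partition, $S$ has a local derivation from numeric instances of the $S_i$, then $H$ derives $S$.*
- (b) *Freezing symbols that occur neither in $S$ nor in the axioms does not affect whether $S$ is derivable.*
- (c) *If $A$ is closed and $H$ with the additional axiom $\vdash A$ is refutable, then $H$ derives $A\vdash$.*

*Proof.* For (a), add a symbol that calls the given schemata, using clauses 1 and 2. For (b), rename internal uses of these symbols and pass on the newly frozen parameters. The converse direction is immediate.

For (c), add $A$ to every antecedent. No call or substitution changes $A$, and the additional axiom becomes a tautology. ∎

The next lemma turns a refutation of "there is a last counterexample" into a recursion.

**Lemma 2.** *Let $G\in\mathcal G\cup\{L\}$ have the rules $\vec x\to\vec t_i(\vec x)$ if $C_i(\vec x)$. Let $A(\vec x,\vec w)$ be closed apart from $\vec x$ and a list $\vec w$ of parameters and global variables. In the plain case, let $\vec w$ contain global variables only. Let $H'$ arise from $H$ by freezing new symbols $\vec c,\vec d$ and adding the axioms*
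$$\vdash A(\vec c,\vec d),\tag{1}$$
$$[C_i(\vec c)],\ A(\vec t_i(\vec c),\vec w)\vdash\qquad\text{for all }i.\tag{2}$$
*If $H'$ is refutable, then $H$ derives $A(\vec x,\vec w)\vdash$.*

*Proof.* Take a refutation of $H'$. By adding a symbol, we may assume that the empty sequent belongs to a symbol $\eta$ with frozen parameters only. Split the cases so that each decides all $C_i(\vec c)$. Add $A(\vec c,\vec d)$ to every antecedent, as in Lemma 1(c). This removes axiom (1), and the end-sequent of $\eta$ becomes $A(\vec c,\vec d)\vdash$. Now regard $\vec c,\vec d$ as unfrozen.

Consider a use of (2), with numeric terms $\vec u$ for the parameters in $\vec w$.

- If the case implies $\neg C_i(\vec c)$, the sequent follows by (P) and (C).
- Otherwise, call $\eta$ with $\vec t_i(\vec c)$ for $\vec c$ and with $\vec u$ for the parameters in $\vec d$. In the resulting premise, use (S) to replace the global variables of $\vec d$ by those of $\vec w$. Rule (P) then gives the required sequent.

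We have obtained an $H$-schema. Its old calls keep $\vec c$, and its new calls are $G$-steps on $\vec c$, so clause 3 applies. In the plain case, $\eta$ has only $a,b$ and the frozen parameters of $H$, so the graph is plain. A final renaming gives $A(\vec x,\vec w)\vdash$. ∎

**Proposition 4.** *Let $H$ be irrefutable. One can freeze countably many further symbols and declare every closed formula true or false so that the following hold.*

- (M1) *Truth respects the connectives, and all closed instances of the axioms of $H$ are true.*
- (M2) *The closed numeric terms, modulo true equality, form a model $M$ of the universal theory of $(\mathbb N,0,s,p,<)$. Conversions under true conditions preserve truth.*
- (M3) *For $A$ as in Lemma 2, call*
$$\{\vec a\ :\ A(\vec a,\vec w)\text{ is true for some closed }\vec w\}$$
*a $\Sigma$-set. For each $G\in\mathcal G\cup\{L\}$, every nonempty $\Sigma$-set of configurations of $G$ has an element with no $G$-successor in the set.*

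*Proof.* Set aside infinitely many new parameters and infinitely many new global variables of each arity. We construct irrefutable contexts $H=H_0\subseteq H_1\subseteq\cdots$ by treating countably many tasks. Before each task we freeze the reserved symbols occurring in it.

- For a closed formula $A$, add $\vdash A$ or $\vdash\neg A$. By Lemma 1, one of the two choices is irrefutable.
- For a pair $(G,A)$, form $H'$ as in Lemma 2 with reserved symbols not yet frozen. Pass to $H'$ if it is irrefutable, and otherwise change nothing.

Call $A$ true if some $H_i$ derives $\vdash A$. By Lemma 1, exactly one of $A$ and $\neg A$ is true, and every closed instance of a sequent derived by some $H_i$ is true. This gives (M1).

If $C$ is valid, then $\vdash[C]$ is derivable by splitting into cases that decide its tests. In the same way, $[C],A\vdash A'$ is derivable whenever $A$ converts to $A'$ under $C$. This gives (M2).

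For (M3), consider the task $(G,A)$. If we passed to $H'$, then (1) and (2) say that $\vec c$ is an element as required. If not, Lemma 2 shows that the $\Sigma$-set is empty. ∎

Fix such a model. A *bounded formula* is a formula schema without updates in which some parameters and global variables have been replaced by closed terms. A *table* is a relation $\{\vec u\in[0,b)^q: B(T(\vec u))\text{ is true}\}$, where $b\in M$ and $T$ is a closed global term.

**Lemma 3.**

- (a) *Induction holds for $\Sigma$-sets, both along $M$ and along the lexicographic order of $[0,b)^q$.*
- (b) *Up to equivalence, bounded formulas are closed under bounded quantifiers over $M$.*
- (c) *Let $A(\vec u,Y(\vec u))$ be bounded, with $Y$ occurring only as displayed. Suppose that for each $\vec u\in[0,b)^q$ some closed term $r$ makes $A(\vec u,r)$ true. Then one closed $T$ makes $A(\vec u,T(\vec u))$ true for all these $\vec u$.*
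- (d) *Every relation on $[0,b)^q$ defined by a bounded formula is a table.*

*Proof.* (a) Suppose a $\Sigma$-set $\Phi$ contains $0$ but not $e$. Apply (M3) for $L$ to $\{(a,b):a\in\Phi,\ a\le b=e\}$. This gives $a<e$ with $a\in\Phi$ and $s(a)\notin\Phi$. For the lexicographic order, nest $q$ such inductions.

(b) Define $\hat A(0)=\bot$ and $\hat A(s(y))=\hat A(y)\vee A(y)$. If $A(i)$ is true, induction gives $\hat A(y)$ for all $y>i$. If $\hat A(y)$ is true, then (a) gives $i<y$ with $\neg\hat A(i)$ and $\hat A(s(i))$, so $A(i)$ is true.

(c) Use lexicographic induction on $\vec v$ for the statement that some $T$ works at all $\vec u$ up to $\vec v$. By (b), this defines a $\Sigma$-set. The first tuple and each further tuple are handled by one update $T[\vec v\leftarrow r]$, using (M2).

(d) Apply (c) to $B(Y(\vec u))\leftrightarrow A(\vec u)$, with $r\in\{\mathbf 0,\mathbf 1\}$. ∎

**Proposition 5.** *In the general case, $M$ carries operations $+$ and $\cdot$ that make it a model of $I\Sigma_1+\mathrm{Term}(\mathcal G)$. The tables are exactly the bounded relations coded in this model.*

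*Proof.* Consider the following recursions for the graphs of the two operations:
$$\begin{aligned}
R(x,0,z)&\leftrightarrow z=x, & R(x,s(y),z)&\leftrightarrow z>0\wedge R(x,y,p(z)),\\
R'(x,0,z)&\leftrightarrow z=0, & R'(x,s(y),z)&\leftrightarrow\exists z'\le z\,\big(R'(x,y,z')\wedge R(z',x,z)\big).
\end{aligned}\tag{3}$$
On each $[0,b)^3$ they have solutions that are tables, by induction on $y$ and Lemma 3(d). Induction on bounded formulas shows that the solutions are single-valued and agree on common domains. They therefore define partial operations on $M$ whose graphs are $\Sigma$-sets.

In the general case, $\Sigma$-sets are closed under existential quantification over $M$. So induction on $y$ shows that $+$, and then $\cdot$, is total. Quantifier-free arithmetical formulas now define $\Sigma$-sets, and induction for them gives the laws of discretely ordered semirings.

Hence any $\Sigma_1$-formula can be expressed by asserting a bound $b$ for its witnesses and term values, tables satisfying (3) below $b$, and a bounded formula in these tables. It thus defines a $\Sigma$-set, and $M\models I\Sigma_1$.

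The bit relation is $\Delta_0$, so coded relations are tables by Lemma 3(d). Conversely, "some number codes the given table up to $\vec v$" defines a $\Sigma$-set, so tables are coded by induction.

Finally, let $G\in\mathcal G$. The tuples reachable from a given tuple by coded runs form a nonempty $\Sigma$-set that is closed under moves of $G$. By (M3), it contains a tuple at which $G$ stops. ∎

## 6 Completeness Relative to Termination

It remains to connect a formula schema with its arithmetization in $M$. We do so in a form that is uniform in the schema, because Section 7 needs this.

A *format* consists of a finite signature, a tuple $\vec X$ of global variables and a number $k\ge2$. A schema $F$ has this format if it uses this signature and these variables, has at most $k$ parameters, and no symbol or variable in $F$ or its definitions has more than $k$ numeric arguments. We pad its parameters to a $k$-tuple $\vec n$.

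**Definition 9 (listings).** Fix a format and let $\vec x=(x_1,\dots,x_{2k})$. An *instruction* is an equation of one of the forms
$$\begin{aligned}
E_i(\vec x)&=o\big(x_1,\dots,x_q;\,E_{j_1}(\vec x),\dots,E_{j_m}(\vec x)\big),\\
E_i(\vec x)&=E_j(\vec x\{x_u\leftarrow t\}),\qquad t\in\{0,x_v,s(x_u),p(x_u)\},\\
E_i(\vec x)&=E_j(\vec x)\text{ if }x_u=0,\text{ and }E_{j'}(\vec x)\text{ otherwise}.
\end{aligned}$$
Here each $E_i$ has the sort of terms or of formulas, and $o$ is a connective, a truth constant, the test $<$, a global variable or a symbol of the signature. Apart from the line numbers $i,\vec j$, there are finitely many *shapes* of instructions. A *listing* is a finite, well-sorted list with one instruction for each of its lines, in which $E_0$ is a formula.

Every $F$ of the format has a computable listing $\pi_F$ with $F(\vec n)=E_0(\vec n,\vec n)$. To obtain it, copy each defined symbol for every choice of global arguments from $\vec X$. List the subexpressions of $F$ and of the definitions, keeping their parameters in the upper half of $\vec x$. Compute numeric arguments one operation at a time in the lower half, and move them up on entering a definition. A pair of defining equations becomes an instruction of the third form, with $p(x_u)$ for $y$.

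Let $\mathrm{Unsat}(\pi)$ say that $\pi$ is a listing and that, for all $\vec a$, the evaluation of $E_0(\vec a,\vec a)$ terminates in a formula with a finite unsatisfiable set of ground instances. This is a $\Pi_2$-formula, and $I\Sigma_1\vdash\mathrm{Unsat}(F)\leftrightarrow\mathrm{Unsat}(\pi_F)$.

Given a formula $Q(\vec X,\vec x,i)$ and a term $\tau(\vec X,\vec x,i)$, the *reading* of an instruction is obtained as follows. Replace each $E_j(\vec t)$ by $Q(\vec X,\vec t,j)$ or $\tau(\vec X,\vec t,j)$ according to its sort. Replace $=$ by $\leftrightarrow$ or $\approx$, and express case distinctions by tests. For propositional signatures, everything concerning $\tau$ and $\approx$ is omitted below.

For $\pi_F$ we define $Q_F$ and $\tau_F$ by cases on $i$, so that at the numeral $j$ they convert to $E_j$. A chain of definitions, each separating $0$ from successors, achieves this. By conversion and reflexivity of $\approx$ we have:

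$(*)$ With $Q_F$ and $\tau_F$, the reading of each instruction of $\pi_F$ has a local derivation in every case that decides its zero test.

**Lemma 4.** *In the general case, let $M$ come from a context containing the auxiliary axioms, and let $\pi\in M$ be a listing. Suppose the readings of its instructions are true for all closed arguments, and $Q(\vec T,\vec n,\vec n,0)$ is true for all closed $\vec T$. Then $M\models\neg\mathrm{Unsat}(\pi)$.*

*Proof.* Suppose $M\models\mathrm{Unsat}(\pi)$. Then $M$ contains the evaluation of $E_0(\vec n,\vec n)$. This is a sequence of pairs $(i,\vec a)$ with values $v(i,\vec a)$, each obtained from earlier ones by an instruction. Also, $M$ contains a list of ground substitutions $\theta_l$ for which the formulas $v(0,\vec n,\vec n)\theta_l$ are jointly unsatisfiable.

Let the $\theta_l$ send all other variables to $\mathbf 0$. Choose $N\in M$ above all indices involved and above the codes of all $v(i,\vec a)\theta_l$. We use a coding in which proper subexpressions have smaller codes. By Proposition 5, coded relations may be used in bounded formulas.

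There is a closed global term $V$ of arity one such that
$$V(\ulcorner f(\vec e;r_1,\dots,r_m)\urcorner)\approx f\big(\vec e;V(\ulcorner r_1\urcorner),\dots,V(\ulcorner r_m\urcorner)\big)\tag{4}$$
is true for all ground terms with code below $N$. This follows by $\Sigma$-induction on the bound for the codes. In the step, update $V$ at the new code with the right side of (4) and use reflexivity. The earlier equations do not involve that entry.

Let $\alpha$ assign to each ground atom $P(\vec e;\vec r)$ with code below $N$ the truth value of $P(\vec e;V(\ulcorner r_1\urcorner),\dots,V(\ulcorner r_m\urcorner))$. Then $\alpha$ is a table, hence coded in $M$.

Fix $\theta=\theta_l$. By Lemma 3(c) there are closed $\vec T$ with $T(\vec u)\approx V(\ulcorner X(\vec u)\theta\urcorner)$ for each variable $X(\vec u)$ in the evaluation. We claim that every pair of the evaluation satisfies, according to its sort,
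$$\tau(\vec T,\vec a,i)\approx V(\ulcorner v(i,\vec a)\theta\urcorner)\qquad\text{or}\qquad Q(\vec T,\vec a,i)\leftrightarrow\big(\alpha\models v(i,\vec a)\theta\big).$$
The claim is expressed by a bounded formula, so we may use induction along the evaluation. In each step we apply the reading of the instruction.

- For a variable, use the choice of $\vec T$.
- For a function symbol, use congruence and (4).
- For a predicate, use congruence and the definition of $\alpha$.
- For connectives, tests and the other two forms of instructions, the step is immediate.

At $(0,\vec n,\vec n)$ the claim gives $\alpha\models v(0,\vec n,\vec n)\theta_l$. As $l$ was arbitrary, this contradicts the choice of the $\theta_l$. ∎

**Theorem 1.** *Let $F$ be a basic formula schema and $\mathcal G$ a set of counter programs. With the auxiliary axioms, $F$ has a refutation schema whose call graph is built from $\mathcal G$ if and only if*
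$$I\Sigma_1+\mathrm{Term}(\mathcal G)\vdash\mathrm{Unsat}(F).$$

*Proof.* From left to right, use Propositions 1 and 2(b).

If there is no such refutation schema, then $H_F$ is irrefutable. Propositions 4 and 5 give a model $M$ of $I\Sigma_1+\mathrm{Term}(\mathcal G)$. By $(*)$ and the axiom $\vdash F$, Lemma 4 applies to $\pi_F,Q_F,\tau_F$. Hence $\mathrm{Unsat}(F)$ fails in $M$. ∎

The corollaries below are in the same setting: basic schemata, with the auxiliary axioms.

**Corollary 1.** *The following are equivalent:*

1. *$F$ has a refutation schema with a loop graph.*
2. *$F$ has a refutation schema with a lexicographic graph.*
3. *Primitive recursive arithmetic proves $\mathrm{Unsat}(F)$.*

*Proof.* $I\Sigma_1$ and first-order primitive recursive arithmetic prove the same $\Pi_2$-sentences [19]. That a lexicographic ranking decreases is a true sentence of Presburger arithmetic, hence provable in $I\Sigma_1$. Now use Propositions 1 and 2, and Theorem 1 with $\mathcal G=\emptyset$. ∎

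**Corollary 2.** *A theory $\mathcal T\supseteq I\Sigma_1$ proves $\mathrm{Unsat}(F)$ iff $F$ has a refutation schema whose call graph terminates provably in $\mathcal T$. In particular, every unsatisfiable $F$ has a refutation schema with a terminating call graph.*

*Proof.* By Proposition 3, choose $G$ with $\mathrm{Term}(G)$ equivalent to $\mathrm{Unsat}(F)$. Apply Theorem 1 and Proposition 2(b) to $\{G\}$. The converse is Proposition 1. For the last claim, let $\mathcal T$ be true arithmetic. ∎

**Corollary 3.** *For each $k$, some propositional schema with one parameter has a refutation schema with a loop graph, but none with a lexicographic graph of length $k$.*

*Proof.* By the recursion theorem, there is a machine $\mathcal M$ that searches for a refutation schema of $F_{\mathcal M}$ together with a lexicographic ranking of length $k$, and halts on finding one. The checks use the decision procedure for Presburger arithmetic, which $I\Sigma_1$ verifies on universal sentences.

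By Propositions 1 and 2(a), $I\Sigma_1$ proves that if $\mathcal M$ halts then $\mathrm{Unsat}(F_{\mathcal M})$, in which case $\mathcal M$ does not halt. So $I\Sigma_1$ proves that $\mathcal M$ never halts. Thus the search fails, while Corollary 1 applies to $F_{\mathcal M}$. ∎

## 7 Refutations over a Single Call Graph

We now fix the call graph itself and let only the sequents, definitions and local derivations vary.

**Theorem 2.** *Let $\mathcal S$ be a set of basic formula schemata of one format. With the auxiliary axioms, the following are equivalent:*

1. *There is a terminating call graph $\mathcal C$ such that every $F\in\mathcal S$ has a refutation schema running over $\mathcal C$.*
2. *$\mathcal S$ is contained in a recursively enumerable set of unsatisfiable schemata.*

*Proof.* By Proposition 1, the schemata refutable over a terminating graph are unsatisfiable and form a recursively enumerable set. So 1 implies 2.

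For the converse, we may assume that $\mathcal S$ itself is recursively enumerable. We refute one context that describes an arbitrary member of $\mathcal S$. We then specialize this refutation without changing its calls.

Let $\psi(\pi)$ be a $\Sigma_1$-definition of $\{\pi_F:F\in\mathcal S\}$. The sentence
$$\forall\pi\,(\psi(\pi)\to\mathrm{Unsat}(\pi))\tag{5}$$
is true and $\Pi_2$. By Proposition 3, it is equivalent to $\mathrm{Term}(G)$ for a terminating $G$.

*The context $U$.* For each shape $\kappa$ of instruction, take a predicate $I_\kappa(i,\vec j)$ with indices only. Consider the statement

> some $\pi$ satisfies $\psi$, and $I_\kappa(i,\vec j)$ holds for every instruction $(\kappa,i,\vec j)$ of $\pi$.

It is $\Sigma_1$ in the $I_\kappa$. Write it as $\exists d\,\chi(d)$, where $d$ bounds all quantifiers and term values, and $\chi$ uses $+$ and $\cdot$ only through their graphs.

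Introduce predicates, with indices only, for these two graphs, for the subformulas of $\chi$, and for the partial disjunctions that compute the bounded quantifiers in $\chi$ and in (3). These predicates are determined by quantifier-free recursion equations. Write $K(d)$ for the one that represents $\chi(d)$.

Take one more predicate $Z$. Finally, take symbols $Q$ and $\tau$ with the argument pattern of defined symbols but without equations. Section 5 applies to such symbols unchanged.

The context $U$ freezes $\vec n$. It has the auxiliary axioms and the following ones:

- (U1) $\vdash Z(0)$; $\ Z(s(x))\vdash Z(x)$; $\ Z(x)\vdash Z(s(x)),K(x)$; and the recursion equations for arguments in $Z$.
- (U2) $Z(n_1),\dots,Z(n_k)\vdash$.
- (U3) $I_\kappa(i,\vec j)\vdash A$, where $A$ is the reading of the instruction $(\kappa,i,\vec j)$, for each $\kappa$.
- (U4) $\vdash Q(\vec X,\vec n,\vec n,0)$.

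*$U$ has a refutation whose graph is built from $\{G\}$.* Otherwise take the model $M$ of Section 5. It satisfies (5). By (U1), (U2) and induction, there is a $d$ with $[0,d]\subseteq Z$ and $s(d)\notin Z$. By induction, the new predicates have their intended meaning on $[0,d]$. So $\chi(d)$ holds.

Thus some $\pi\in M$ satisfies $\psi$, and the $I_\kappa$ hold of its instructions. By (5), $M\models\mathrm{Unsat}(\pi)$. This contradicts Lemma 4, whose hypotheses are given by (U3) and (U4).

Let $\mathcal D$ be such a refutation and $\mathcal C$ its graph. By Proposition 2(b), $\mathcal C$ terminates.

*Specialization.* Let $F\in\mathcal S$. Interpret the $I_\kappa$ by the instructions of $\pi_F$, and choose $d\in\mathbb N$ with $\chi(d)$. Interpret $Z$ as $[0,d]$, and the other new predicates by their intended relations restricted to $[0,d]$. All these relations are finite, so they are expressed by conditions.

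Substitute these conditions for the predicates throughout $\mathcal D$ and its definitions, and substitute $Q_F,\tau_F$ for $Q,\tau$. Applications of the rules remain valid, although one conversion may become several. It remains to derive the instances of (U1)–(U4) that $\mathcal D$ uses. We do so locally, after splitting cases.

- An instance of (U1) is now a valid condition. It is derivable in every case that decides its tests.
- For (U3), split according to whether the terms in place of $i,\vec j$ are the line numbers of an instruction of shape $\kappa$ in $\pi_F$, and of which one. If they are not, the antecedent is false. If they are, convert them to numerals and use $(*)$.
- (U4) converts to the axiom $\vdash F$.
- For (U2), split into the case that some $n_u$ exceeds $d$ and the finitely many cases $\vec n=\vec a$ with $\vec a\in[0,d]^k$. In the first case the sequent is a true condition. In the others, conversions unfold $F$ to $F(\vec a){\downarrow}$. By Herbrand's theorem, (S), (C) and (P) then give the empty sequent, and hence any sequent.

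No call has been added or changed. So the result is a refutation schema of $F$ running over $\mathcal C$. ∎

This settles the question of [5] for the fragment.

**Corollary 4.** *For basic schemata with the auxiliary axioms:*

- (a) *No terminating call graph suffices for all unsatisfiable schemata, even among the propositional schemata $F_{\mathcal M}$, which have one format.*
- (b) *For each format and each recursively axiomatized theory whose $\Pi_2$-theorems are true, one terminating call graph suffices for all schemata of that format which the theory proves unsatisfiable.*

*Proof.* The machines that never halt do not form a recursively enumerable set, whereas the schemata in (b) do. ∎

## 8 Plain Loops and Polynomial-Time Reasoning

The theory $V^1$ has a sort for numbers and a sort for finite sets of numbers, viewed as strings. It can be axiomatized by basic axioms for $0,1,+,\cdot,\le$ and length, comprehension for $\Sigma^B_0$-formulas, and induction for $\Sigma^B_1$-formulas. A $\Sigma^B_0$-formula has bounded number quantifiers only, and a $\Sigma^B_1$-formula adds a prefix of bounded existential set quantifiers. The theory defines all polynomial-time functions and proves their recursion equations [8, Chs. VI and VIII].

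For a propositional schema $F$, all numbers met in unfolding $F(\vec n)$ are at most $\max\vec n+c$ for a constant $c$. So its truth value under an assignment is computed in time polynomial in $\max\vec n$, by tabulating the defined atoms. In $V^1$ we let $\mathrm{Unsat}(F)$ say that this value is false for all numbers $\vec n$ and all strings coding assignments.

**Theorem 3.** *Let $F$ be a basic propositional schema. With the axioms $\vdash B(\mathbf 1)$ and $B(\mathbf 0)\vdash$, it has a refutation schema with a plain call graph if and only if $V^1\vdash\mathrm{Unsat}(F)$.*

*Proof.* Given a plain refutation schema, argue in $V^1$. Suppose an assignment satisfies $F(\vec n)$. Let the individuals be $\mathbf 0$ and $\mathbf 1$, with $B=\{\mathbf 1\}$. Start at the junction of the empty sequent, setting its unfrozen parameters to $0$.

The proof of Proposition 2(c) formalizes by induction along a coded path. So all parameters and indices that we meet are at most $\max\vec n+c'$, and a valuation of the relevant variables is a string of polynomial length. Sequents are evaluated in polynomial time.

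The axioms are true under all valuations. Rules (P) and (C) preserve truth under each valuation. A valuation that falsifies the conclusion of (S) yields one that falsifies its premise. Thus, from a junction and a valuation falsifying its end-sequent, we compute in polynomial time a called junction and a valuation falsifying that end-sequent.

By $\Sigma^B_1$-induction there are call paths of every length. But the ranking of Proposition 2(b) takes only polynomially many values on these junctions. This is a contradiction.

Conversely, suppose there is no plain refutation schema. Take the model $M$ of Proposition 4 in the plain case. Choose $b\in M$ with $b\ge2$ and $b>\max\vec n+c$. We define a two-sorted structure $M'$.

- Its numbers are the sequences of digits from $[0,b)$ of standard finite length, up to leading zeros. They are ordered as in base $b$.
- Its sets are the sets of $q$-digit numbers given by tables of arity $q$, for $q\in\mathbb N$.

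On $q$-digit numbers, order and successor are defined by conditions, and Lemma 3(a) provides induction. As in Proposition 5, the recursions (3) have unique solutions on $q$-digit numbers. These are tables of arity $3q$, and they agree as $q$ grows.

We check that the resulting operations are total. Let $\beta$ be the digit $1$ followed by $q$ zeros. If $z$ ends in $q$ zeros and $y<\beta$, induction on $y$ shows that $z+y$ is $z$ with its last $q$ digits replaced by $y$. So adding $\beta$ to $z$ increments its upper part. A second induction shows that $\beta\cdot y$ is $y$ followed by $q$ zeros.

Induction on $y$ also shows that if $x\le x'$ and $x'+y$ is defined, then $x+y$ is defined and at most $x'+y$. It follows that for $x,y<\beta$ the sum $x+y$ is defined. One more induction shows that $x\cdot y$ is defined and at most $\beta\cdot y$. All these inductions take place among numbers with $2q+1$ digits.

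Once the free variables of a $\Sigma^B_0$- or $\Sigma^B_1$-formula are bounded, all numbers that it mentions have at most $q$ digits for some standard $q$. Using the tables for $+$ and $\cdot$, it becomes a bounded formula of $M$ or defines a $\Sigma$-set of $M$, respectively. Lemma 3 therefore gives comprehension and induction in $M'$. The basic axioms, including the existence of lengths, follow from (3) and induction. So $M'\models V^1$.

By Lemma 3(d), the truth values of the atoms and defined atoms of $F$ with arguments below $b$ form strings of $M'$. By (M2) they satisfy the defining equations, so they agree with the polynomial-time evaluation of $F(\vec n)$. By (M1), $F(\vec n)$ is true. Hence $M'\models\neg\mathrm{Unsat}(F)$. ∎

*Remark.* Changing other parameters along a loop, as call graphs permit, strictly increases the strength of the calculus. Let $\mathcal M$ search for a contradiction in $I\Delta_0+\exp$. Since $I\Sigma_1$ proves this theory consistent [11], $F_{\mathcal M}$ has a refutation schema with a loop graph. It has no plain one: $V^1$ holds in $I\Delta_0+\exp$ when strings are coded by numbers, so Theorem 3 would contradict Gödel's second incompleteness theorem.

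## 9 Future Work and Applications

Corollary 1 replaces the construction of a refutation schema by an ordinary finitistic argument. For example, $I\Sigma_1$ proves cut-elimination and Herbrand's theorem [11]. Suppose that $F$ is basic and that $I\Sigma_1$ proves that the universal closure of every $F(\vec a){\downarrow}$ has a refutation in LK, with arbitrary cuts. Then $F$ has a checkable refutation schema with a loop graph, using the auxiliary axioms. The characteristic formula of CERES receives such an LK-refutation by an elementary transformation of the input proof [3]. So this applies whenever the characteristic schema is basic and $I\Sigma_1$ verifies the input proof schema and the extraction.

Theorem 2 shows that a prover for a fixed format may be built around one call graph. It can search for lemmas and local derivations alone and still match any given sound effective method.

Our completeness proofs are model-theoretic. The schemata can be found by enumeration, but we obtain no useful bound on their size, and the graphs of Theorem 2 are not designed for interactive use. A direct translation from arithmetical proofs, and small explicit graphs for the decidable classes of [1], would be of practical value. It also remains to be seen how much of a mathematical argument can be read off the Herbrand systems of the resulting refutations.
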